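# Derivative-free algorithms for convex families of mappings with few zeros, with an application to concordant reaction networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that an approximate zero of an unknown mapping can be found with few evaluations if the mapping belongs to a known convex family whose members have few zeros. Suppose that the members are uniformly Lipschitz on a compact convex set of dimension $d$, satisfy a boundary condition of Brouwer type, and have at most $k$ separated approximate zeros each. Then $O(kd^2)$ evaluations suffice, up to a factor logarithmic in the Lipschitz constant, the diameter and the tolerance. No monotonicity inequality is required.

We apply this to weakly reversible, mass-conserving, concordant reaction networks with unknown monotone Lipschitz kinetics. After a normalization of units, a state with residual $\varepsilon$ and the same conserved totals as a given positive state is found with a number of evaluations polynomial in the size of the data and in $\log(1/\varepsilon)$. This holds even if the steady state is unstable. Some reversible networks that are not concordant require $\Omega(1/\varepsilon)$ evaluations. All algorithms are deterministic, and the bounds count evaluations, not running time.

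**Keywords:** Generalized monotonicity, duplomonotone mapping, derivative-free algorithm, evaluation complexity, nonexpansive mapping, concordant network, biochemical reactions.

## 1 Introduction

A generalized notion of monotonicity is useful for solving $f(x)=0$ because it turns each value of $f$ into information about where to look next. For monotone mappings the information is a half-space, which leads to cutting-plane methods [12]. For the strongly duplomonotone mappings of Aragón Artacho and Fleming [1] it is a descent direction. If $\sigma$ is the modulus and $\ell$ the Lipschitz constant, their best guarantee is of order $(\ell/\sigma)^2\log(1/\varepsilon)$ evaluations.

The aim behind [1] was to compute steady states of large biochemical networks away from equilibrium, a problem posed in [8]; see [9] for a recent approach with explicitly given kinetics. Duplomonotonicity meets two obstacles there. It can fail for a chain of unimolecular reactions (Example 3.2), and a bound polynomial in $\ell/\sigma$ is weak for stiff systems.

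Our starting point is the observation in [1, Example 2.15] that a sum of duplomonotone mappings need not be duplomonotone. By contrast, the rate functions of a fixed network form a convex set as the kinetics varies. We prove that convexity of the family can replace a monotonicity inequality altogether.

* **Convex families (Theorem 4.1).** Consider a known convex family of $\ell$-Lipschitz mappings on a compact convex set of dimension $d$ and diameter $D$. Assume that the members satisfy a tangency condition on the boundary, or have exactly one zero each. Assume also that no member has norm at most $\delta$ at $k+1$ points that are more than $\rho$ apart. Then, for an unknown member $f$, a point with $\|f(x)\|\le\ell\rho+3\delta$ can be found with
$$O\big(kd^2\log(2+\ell D/\delta)\big)$$
evaluations.

* **Reaction networks (Theorem 4.5).** Consider a weakly reversible, mass-conserving, concordant network with $m$ species, $n$ reactions and stoichiometric coefficients at most $\beta$. Let the rates be unknown nondecreasing functions of the reactants, in units in which concentrations and slopes are at most one. Given a state with coordinates at least $\mu>0$, a state with the same conserved totals and residual at most $\varepsilon\le1$ can be found with
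$$O\big(m^4\log(2mn\beta/(\mu\varepsilon))\big)$$
evaluations.

Concordance was introduced by Shinar and Feinberg [14]. For weakly reversible, mass-conserving networks it is exactly the condition under which every continuous, strictly monotone kinetics has a single steady state in each positive compatibility class. Thus, in this setting, whenever the network forces uniqueness, it also makes the steady-state problem solvable with polynomially many evaluations.

The closest earlier results concern contractions. Chen, Li and Yannakakis [4] proved a polynomial evaluation bound in the maximum norm, and Haslebacher, Lill, Schnider and Weber [10] did so in every $\ell_p$ norm. From them we take the idea of using Brouwer's theorem to choose a point whose value eliminates a fixed fraction of the candidates. Their cuts come from the geometry of the norm. Ours come from convexity of the family, and they remain available when there are several zeros. As a special case we obtain a polynomial bound for nonexpansive mappings in any given norm (Corollary 4.3).

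For $\ell_p$ contractions, polynomial running time has recently been achieved as well [5, 7, 16], and certain classes of networks are known to be contractive [6]. A concordant network, however, need not be nonexpansive in any norm (Example 3.4). We know of no earlier polynomial evaluation bound for concordant networks. We make no claim of polynomial running time.

Section 2 introduces convex families and proves the elimination principle. Section 3 relates concordance to duplomonotonicity and establishes an error bound that is uniform in the kinetics. Section 4 presents two algorithms and their analysis.

In what follows, $E$ is a subspace of dimension $d\ge1$ of a Euclidean space with inner product $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is an arbitrary norm on $E$. The set $X$ is a nonempty compact convex subset of a translate of $E$, of diameter at most $D$. Its tangent cone $T_X(x)$ is the closed convex cone generated by $X-x$. Constants in $O(\cdot)$ are absolute unless the dimension is said to be fixed.

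## 2 Convex families with few zeros

By a *convex family with constant* $\ell>0$ we mean a nonempty set $\mathcal F$ of $\ell$-Lipschitz mappings $g:X\to E$ that is closed under convex combinations. The family describes what is known about $f$ before it is evaluated.

**Definition 2.1.** A convex family $\mathcal F$ is *solvable* if one of the following holds:

(a) $-g(x)\in T_X(x)$ for all $g\in\mathcal F$ and $x\in X$;

(b) every $g\in\mathcal F$ has exactly one zero in $X$.

Given $\delta,\rho>0$ and an integer $k\ge1$, we say that $\mathcal F$ has *at most $k$ zeros at resolution $(\delta,\rho)$* if, for every $g\in\mathcal F$, the set $\{x\in X:\|g(x)\|\le\delta\}$ does not contain $k+1$ points with mutual distances greater than $\rho$.

The simplest sufficient condition is a uniform error bound. Suppose that $0<\sigma\le\ell$ and that each $g\in\mathcal F$ has a zero $z_g\in X$ with

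$$\sigma\|x-z_g\|\le\|g(x)\|\quad\text{for all }x\in X.\tag{1}$$

Then $\mathcal F$ is solvable, and it has at most one zero at resolution $(\delta,2\delta/\sigma)$ for every $\delta>0$.

**Example 2.2.** Take the Euclidean norm, and let $g:\mathbb R^d\to\mathbb R^d$ be $\ell$-Lipschitz and strongly duplomonotone for $\sigma>0$. This means that, for some $\bar\tau>0$,

$$\langle g(x)-g(x-\tau g(x)),g(x)\rangle\ge\sigma\tau\|g(x)\|^2\quad\text{for all }x\in\mathbb R^d,\ \tau\in[0,\bar\tau].$$

By [1, (11)], for small $\tau>0$ the step $x\mapsto x-\tau g(x)$ multiplies $\|g\|$ by at most $\kappa:=(1-2\sigma\tau+\ell^2\tau^2)^{1/2}<1$. The iterates starting from $x$ therefore converge to a zero at distance at most $\tau\|g(x)\|/(1-\kappa)$ from $x$. As $\tau\searrow0$, the factor $\tau/(1-\kappa)$ tends to $1/\sigma$. Hence (1) holds for every convex family of such mappings, provided that each has a single zero and that this zero lies in $X$.

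**Example 2.3.** Let the norm be arbitrary, and fix $x_0\in X$ and $\eta\in(0,1)$. As $T$ ranges over the nonexpansive self-mappings of $X$, the mappings

$$g(x):=x-(1-\eta)T(x)-\eta x_0$$

form a convex family with constant $2$. By Banach's theorem it satisfies (1) with $\sigma=\eta$.

Solvability is used only through the next lemma, in which the coefficients of a convex combination depend on the point.

**Lemma 2.4.** *Let $\mathcal F$ be a solvable convex family and $g_1,\dots,g_p\in\mathcal F$. Let $\lambda_1,\dots,\lambda_p:X\to[0,1]$ be continuous with sum one. Then $\hat g(x):=\sum_t\lambda_t(x)g_t(x)$ has a zero in $X$.*

*Proof.* Assume (a), and let $\pi$ be the Euclidean projection onto $X$. By Brouwer's theorem, some $x\in X$ satisfies $x=\pi(x-\hat g(x))$. Then $\langle-\hat g(x),y\rangle\le0$ for all $y\in T_X(x)$. Since $T_X(x)$ is convex, we may take $y=-\hat g(x)$, which gives $\hat g(x)=0$.

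Assume (b). For $\lambda$ in the unit simplex, let $z(\lambda)$ be the zero of $\sum_t\lambda_tg_t$. The mapping $z$ has a closed graph and takes values in the compact set $X$, so it is continuous. A fixed point of $x\mapsto z(\lambda(x))$ is a zero of $\hat g$. $\square$

We next define a measure of what remains unknown about the zeros. Fix $\delta,\rho>0$ and put $h:=\delta/(6\ell)$. Let $\mathcal N\subset X$ be a maximal set of points with mutual distances at least $h$. Every point of $X$ is at distance less than $h$ from $\mathcal N$. The open balls of radius $h/2$ about the points of $\mathcal N$ are disjoint, so a comparison of volumes gives

$$|\mathcal N|\le(1+2D/h)^d=(1+12\ell D/\delta)^d.\tag{2}$$

**Definition 2.5.** Let $\mathcal G\subset\mathcal F$. A *list* for $\mathcal G$ is a sequence $(b_1,\dots,b_j)$ of points of $\mathcal N$, with $j\ge0$ and mutual distances greater than $\rho$, for which some $g\in\mathcal G$ satisfies

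$$\|g(b_i)\|\le\delta\quad\text{for }i=1,\dots,j.$$

We call such a $g$ a *witness*, and $2^j$ the *weight* of the list. A list is *maximal* if it is not a proper initial segment of another list for $\mathcal G$. We write $\Phi(\mathcal G)$ for the total weight of the maximal lists.

Suppose that $\mathcal F$ has at most $k$ zeros at resolution $(\delta,\rho)$. Then lists have length at most $k$. No maximal list is an initial segment of another, so there are at most $|\mathcal N|^k$ maximal lists. Hence

$$1\le\Phi(\mathcal G)\le(2|\mathcal N|)^k\quad\text{whenever }\mathcal G\ne\emptyset.\tag{3}$$

If an inexact evaluation at $a$ returns $w\in E$, the members that remain possible are

$$\mathcal G(a,w):=\{g\in\mathcal G:\|g(a)-w\|\le\delta/4\}.$$

This set is convex whenever $\mathcal G$ is. The following result is the core of the paper. It provides a point at which every answer either is small or reduces $\Phi$.

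**Proposition 2.6.** *Let $\mathcal F$ be a solvable convex family with constant $\ell$, and let $\mathcal G\subset\mathcal F$ be nonempty and convex. Then there is a point $a\in\mathcal N$ such that*

$$\Phi(\mathcal G(a,w))\le\Big(1-\frac1{2(d+1)}\Big)\Phi(\mathcal G)\quad\text{whenever }\|w\|>\ell\rho+2\delta.\tag{4}$$

*Proof.* Say that a maximal list for $\mathcal G$ *survives* $(a,w)$ if it is a list for $\mathcal G(a,w)$. Let $\Psi(a,w)$ be the total weight of the maximal lists for $\mathcal G$ that do not survive.

Extend each maximal list for $\mathcal G(a,w)$ to a maximal list for $\mathcal G$. Distinct lists receive distinct extensions, because of two initial segments of one sequence, one is an initial segment of the other. If an extension does not survive, then the original list is shorter and has at most half its weight. Therefore

$$\Phi(\mathcal G(a,w))\le\Phi(\mathcal G)-\tfrac12\Psi(a,w).$$

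Suppose that no point satisfies (4). Then for every $a\in\mathcal N$ there is some $w_a$ with

$$\|w_a\|>\ell\rho+2\delta\quad\text{and}\quad\Psi(a,w_a)<\frac{\Phi(\mathcal G)}{d+1}.\tag{5}$$

In particular, some list survives $(a,w_a)$, so we can choose $g_a\in\mathcal G(a,w_a)$.

Apply Lemma 2.4 to the mappings $g_a$, with $\lambda_a(x)$ proportional to $\max\{0,h-\|x-a\|\}$. We obtain $x\in X$ such that $0$ lies in the convex hull of the vectors $g_a(x)$ with $\|x-a\|<h$. By Carathéodory's theorem there are points $a_0,\dots,a_d\in\mathcal N$ within distance $h$ of $x$, not necessarily distinct, and coefficients $\nu_t\ge0$ with sum one, such that

$$\sum_{t=0}^d\nu_tg_{a_t}(x)=0.\tag{6}$$

By (5), the maximal lists that fail to survive at least one of the $d+1$ pairs $(a_t,w_{a_t})$ have total weight less than $\Phi(\mathcal G)$. Hence some maximal list $(b_1,\dots,b_j)$ survives all of them. Choose a witness $g'_t\in\mathcal G(a_t,w_{a_t})$ for each $t$, and set

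$$\bar g:=\sum_{t=0}^d\nu_tg'_t.$$

By convexity, $\bar g\in\mathcal G$ and $\|\bar g(b_i)\|\le\delta$ for all $i$.

The mappings $g'_t$ and $g_{a_t}$ differ by at most $\delta/2$ at $a_t$, and thus by at most $\delta/2+2\ell h$ at $x$. Together with (6), this gives

$$\|\bar g(a_0)\|\le\|\bar g(x)\|+\ell h\le\delta/2+3\ell h=\delta.$$

Moreover, $\|a_0-b_i\|>\rho$ for every $i$. Otherwise we would have

$$\|w_{a_0}\|\le\|g'_0(a_0)\|+\delta/4\le\|g'_0(b_i)\|+\ell\rho+\delta/4<\ell\rho+2\delta,$$

contrary to (5). Thus $(b_1,\dots,b_j,a_0)$ is a list for $\mathcal G$, with witness $\bar g$. This contradicts the maximality of $(b_1,\dots,b_j)$. $\square$

## 3 Concordance

A network with $m$ species and $n\ge1$ reactions is given by matrices $F,R\in\{0,\dots,\beta\}^{m\times n}$. Reaction $r$ converts the *complex* $F_r$ (the $r$th column of $F$) into the complex $R_r\ne F_r$. The two directions of a reversible reaction count separately. We put

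$$N:=F-R,\qquad E:=\operatorname{range}N,\qquad d:=\operatorname{rank}N,\qquad K:=2mn\beta,$$

and write $I_r:=\{i:F_{ir}>0\}$ for the set of reactants of $r$. For networks, $\|\cdot\|$ is the maximum norm.

We assume throughout that the network is *mass conserving*, meaning that some positive vector is orthogonal to $E$. Then every $I_r$ is nonempty. We also assume that it is *weakly reversible*, meaning that each reaction lies on a directed cycle of complexes.

Fix a positive concentration vector $c^0$. The states with the same conserved totals form the polytope

$$X:=\{c\in c^0+E:c\ge0\}.$$

We choose the unit of concentration so that $X\subset[0,1]^m$, and put $\mu:=\min_ic_i^0$.

A *kinetics* is a mapping $v:[0,1]^m\to\mathbb R^n$ such that each $v_r$

* depends only on the variables $c_i$ with $i\in I_r$;
* is nondecreasing and $1$-Lipschitz in each of them;
* vanishes when one of them is zero.

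After a change of the unit of time, this includes mass action, irreversible Michaelis–Menten laws and Hill laws with exponent at least one. The *rate function* is $f:=Nv$, so that the dynamics is $\dot c=-f(c)$, with the sign convention of [1].

Every kinetics satisfies $0\le v_r(c)\le\min_{i\in I_r}c_i$. Changing one coordinate at a time also shows that, for any $x,y\in[0,1]^m$,

$$v(x)-v(y)=W(x-y),\quad\text{where }0\le W_{ri}\le1\text{ and }W_{ri}=0\text{ for }i\notin I_r.\tag{7}$$

In particular, $f$ is $(K/2)$-Lipschitz. If $c_i=0$, then $-f_i(c)\ge0$, and so $-f(c)\in T_X(c)$ for $c\in X$. The rate functions of a network therefore form a solvable convex family on $X$.

**Definition 3.1.** Let $\mathcal V$ be the set of $n\times m$ matrices $V$ with $V_{ri}>0$ for $i\in I_r$ and $V_{ri}=0$ otherwise. The network is *concordant* if $NV$ is injective on $E$ for every $V\in\mathcal V$.

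This is the matrix form of the sign condition of [14]; see also [2]. Sufficient conditions in terms of the species–reaction graph are given in [15].

The next example shows that concordance does not imply duplomonotonicity, even for mass action in the logarithmic coordinates of [1].

**Example 3.2.** The chain $A_1\rightleftharpoons A_2\rightleftharpoons\dots\rightleftharpoons A_6$ is concordant. Indeed, $NV$ is the Laplacian of a strongly connected digraph. Its kernel is spanned by a positive vector, whereas the vectors of $E$ have coordinate sum zero.

For rate constants $\alpha_r$, let $g(x):=\sum_r\alpha_re^{\langle F_r,x\rangle}N_r$. By [1, Proposition 2.8], duplomonotonicity of $g$ requires

$$\sum_r\alpha_r\langle F_r,g(0)\rangle\langle N_r,g(0)\rangle\ge0.$$

Take the forward constants $3,6,9,10,8$ and let the reverse constants tend to zero. Then $g(0)$ tends to $(3,3,3,1,-2,-8)^T$, and the sum tends to $0+0+54+30-96=-12$. Hence $g$ is not duplomonotone for small positive reverse constants.

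What the algorithms of [1] exploit is that the value of $f$ alone determines a descent direction for the squared residual. If any rule for choosing this direction in $E$ is allowed, that property characterizes concordance.

**Proposition 3.3.** *The following are equivalent.*

(i) *The network is concordant.*

(ii) *There is a mapping $\psi:E\to E$ such that, for every kinetics $v$,*

$$\langle f(c),f'(c)\,\psi(f(c))\rangle>0$$

*at each $c\in(0,1)^m$ where $f(c)\ne0$ and the Jacobian $v'(c)$ exists and belongs to $\mathcal V$.*

*Proof.* Assume (i), and let $w\in E\setminus\{0\}$. The orthogonal projections onto $E$ of the vectors $V^TN^Tw$, for $V\in\mathcal V$, form a relatively open convex set. This set omits $0$, because $NV$ maps $E$ onto $E$. By [13, Theorem 11.2], some $\psi(w)\in E$ has positive inner product with all of its elements. This gives (ii).

For the converse, let $c\in(0,1)^m$, let $V\in\mathcal V$, and let $\alpha\in\mathbb R^n$ be positive. For large $L$ and then small $t>0$, the formula

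$$v_r(x):=t\min\Big\{\max\{0,\alpha_r+(V(x-c))_r\},\ L\min_{i\in I_r}x_i\Big\}\tag{8}$$

defines a kinetics that equals $t(\alpha+V(x-c))$ near $c$.

If (i) fails, choose $V\in\mathcal V$ and $w\in E\setminus\{0\}$ orthogonal to $NV(E)$. By weak reversibility, $\ker N$ contains a positive vector, so $w=N\alpha$ for some positive $\alpha$. For the kinetics (8) we have $f(c)=tw$ and $\langle f(c),f'(c)\xi\rangle=0$ for all $\xi\in E$. Thus (ii) fails. $\square$

Concordance does not imply any contraction property of the dynamics.

**Example 3.4.** Consider the reactions $A_i+3A_{i+1}\rightleftharpoons B_i$ for $i=1,2,3$, with $A_4:=A_1$. Let $N_0$ consist of the three forward columns of $N$. Then $NV=N_0W$, where $W$ ranges over the matrices with the sign pattern of $N_0^T$. The restriction of $NV$ to $E$ is represented by $WN_0$.

In each $3\times3$ minor of $N_0$, all nonzero terms of the determinant have the same sign. Indeed, only the minor with rows $A_1,A_2,A_3$ has two such terms, namely $1$ and $27$. The Cauchy–Binet formula therefore gives $\det(WN_0)>0$, so the network is concordant.

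Now let $W$ approach the matrix that selects the coordinates $A_1,A_2,A_3$. Two eigenvalues of $WN_0$ approach $1+3e^{\pm2\pi\mathrm i/3}$, whose real part is $-1/2$. With $\alpha=(1,\dots,1)^T$, formula (8) then gives a kinetics for which $c$ is an unstable steady state. For every $\tau>0$, the derivative of $x\mapsto x-\tau f(x)$ at $c$ has spectral radius greater than one on $E$. This mapping is thus not nonexpansive in any norm.

To apply Section 2 we need a quantitative form of uniqueness. We first bound the inverse of $NV$. The sign argument below is standard in the study of injective networks; see [2].

**Lemma 3.5.** *Let the network be concordant, and let $V\in\mathcal V$ satisfy $0<\theta\le V_{ri}\le2$ for $i\in I_r$. Then*

$$\|\xi\|\le(K^3/\theta)^d\,\|NV\xi\|\quad\text{for all }\xi\in E.$$

*Proof.* Let $M$ consist of $d$ independent columns of $N$, and put $H:=M^TNVM$. As a function of the entries $V_{ri}$ with $i\in I_r$, the determinant of $H$ is a homogeneous polynomial of degree $d$ with integer coefficients. It is affine in each variable, since each variable enters $H$ through a matrix of rank at most one.

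By concordance this polynomial has no zero on $\mathcal V$, so its sign there is constant. Any one monomial dominates when its $d$ variables tend to infinity together and the others stay equal to one. Hence all nonzero coefficients have the same sign, and $|\det H|\ge\theta^d$.

The entries of $H$ have modulus at most $2m^2n\beta^3$. Cramer's rule gives, in the operator norm,

$$\|H^{-1}\|\le d!\,(2m^2n\beta^3)^{d-1}\theta^{-d}.$$

Finally, $\xi=MH^{-1}M^TNV\xi$ for $\xi\in E$, while $\|M\|\|M^T\|\le m^2\beta^2$ and $d!\le m^d$. The claim follows because $2m^3n\beta^3\le K^3$. $\square$

Slopes may vanish near the boundary, so we must also keep approximate steady states away from it. The next lemma is a form of the exclusion of boundary steady states in [14]. We include a proof.

**Lemma 3.6.** *Let the network be concordant, and let $Z$ be a nonempty set of species. If some $\xi\in E$ is positive on $Z$, then some reaction has a product in $Z$ and no reactant in $Z$.*

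*Proof.* Suppose not. Then on each directed cycle, either all complexes contain a species of $Z$ or none does. Let $\mathcal R_1$ and $\mathcal R_2$ be the sets of reactions on cycles of the first and second kind. They partition the reactions.

Choose a cycle through each reaction, and let $\alpha>0$ be the sum of the indicator vectors of these cycles. For every function $\varphi$ on complexes,

$$\sum_{r\in\mathcal R_j}\alpha_r\big(\varphi(F_r)-\varphi(R_r)\big)=0,\qquad j=1,2.\tag{9}$$

In particular, $\sum_{r\in\mathcal R_1}\alpha_rN_r=0$.

Let $E_2$ be the span of the columns $N_r$ with $r\in\mathcal R_2$, and let $L:=\sum_{r\in\mathcal R_2}\alpha_rN_rF_r^T$. The range of $L$ lies in $E_2$. Taking $\varphi(y)=\langle y,\zeta\rangle^2$ in (9) gives

$$\langle L\zeta,\zeta\rangle=\tfrac12\sum_{r\in\mathcal R_2}\alpha_r\langle N_r,\zeta\rangle^2,$$

so $L$ maps $E_2$ bijectively onto itself. Vectors of $E_2$ vanish on $Z$. After subtracting one of them from $\xi$, we may therefore assume that $L\xi=0$.

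Define $V\in\mathcal V$ row by row. For $r\in\mathcal R_2$, take the row $\alpha_rF_r^T$. For $r\in\mathcal R_1$, the vector $\xi$ is positive at some index of $I_r$, so we can choose the row with $(V\xi)_r=\alpha_r$. Then $NV\xi=0$ and $\xi\ne0$, contrary to concordance. $\square$

We regularize with the known kinetics

$$u_r(c):=\Big(\sum_{i\in I_r}\frac1{c_i}\Big)^{-1},$$

extended by zero when a reactant is absent. It satisfies $u_r(c)\ge\frac1m\min_{i\in I_r}c_i$, and at positive points $\partial_iu_r=(u_r/c_i)^2\le1$ for $i\in I_r$. For $\eta\in(0,1]$, the set

$$\mathcal F_\eta:=\{N(v+\eta u):v\text{ is a kinetics}\}$$

is a solvable convex family on $X$ with constant $K$. Put

$$\gamma:=\mu\Big(\frac{\eta}{2K}\Big)^m,\qquad\Gamma:=\Big(\frac{K^5}{\eta\gamma^2}\Big)^d.\tag{10}$$

**Proposition 3.7.** *Let the network be concordant. The following assertions hold.*

(i) *If $g\in\mathcal F_\eta$, $x\in X$ and $\|g(x)\|\le\gamma$, then every coordinate of $x$ is at least $\gamma$.*

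(ii) *If $x,y\in X$ have coordinates at least $\gamma$, and the entries of $W$ satisfy the conditions in (7), then*

$$\|x-y\|\le\Gamma\,\big\|N\big(W(x-y)+\eta(u(x)-u(y))\big)\big\|.$$

(iii) *For $0<\delta\le\gamma$, the family $\mathcal F_\eta$ has at most one zero at resolution $(\delta,2\Gamma\delta)$.*

*Proof.* (i) For $j=0,\dots,m$, put $t_j:=\mu(\eta/(2K))^j$ and $Z_j:=\{i:x_i<t_j\}$. Suppose that $Z_m\ne\emptyset$. Then $Z_0\supset\dots\supset Z_m$ are $m+1$ nonempty sets of species, so $Z_j=Z_{j+1}$ for some $j<m$.

The vector $c^0-x\in E$ is positive on $Z_j$. By Lemma 3.6, some reaction produces a species $i\in Z_j$ and has no reactant in $Z_j$. Its regularized rate is at least $\eta t_j/m=4n\beta t_{j+1}$. Every reaction with reactant $i$ has regularized rate at most $2x_i<2t_{j+1}$. Consequently,

$$-g_i(x)\ge4n\beta t_{j+1}-2n\beta t_{j+1}>t_m=\gamma,$$

which is a contradiction.

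(ii) On the segment from $x$ to $y$ we have $(\gamma/m)^2\le\partial_iu_r\le1$ for $i\in I_r$. The vector on the right-hand side is therefore $NV(x-y)$, for some $V\in\mathcal V$ whose nonzero entries lie in $[\eta\gamma^2/m^2,2]$. Apply Lemma 3.5 and use $m\le K$.

(iii) If $\|g(x)\|\le\delta$ and $\|g(y)\|\le\delta$, then (i), (ii) and (7) give $\|x-y\|\le\Gamma\|g(x)-g(y)\|\le2\Gamma\delta$. $\square$

The constant $\Gamma$ is exponentially large, but only its logarithm will enter the evaluation bounds.

## 4 Derivative-free algorithms for convex families and reaction networks

Let $f$ be an unknown member of a known solvable convex family $\mathcal F$. Proposition 2.6 leads to the following algorithm. Its choice of $a$ depends only on $\mathcal F$ and on the previous answers.

---

**Algorithm 1: Elimination of maximal lists**

Fix $\delta,\rho>0$ and a net $\mathcal N$ as in Section 2. Set $\mathcal G:=\mathcal F$.

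**repeat**

1. Choose $a\in\mathcal N$ satisfying (4) for $\mathcal G$.
2. Evaluate $f$ at $a$, obtaining $w\in E$ with $\|w-f(a)\|\le\delta/4$.
3. Set $\mathcal G:=\mathcal G(a,w)$.

**until** $\|w\|\le\ell\rho+2\delta$; **return** $a$.

---

**Theorem 4.1.** *Let $\mathcal F$ be a solvable convex family with constant $\ell$ and at most $k$ zeros at resolution $(\delta,\rho)$. For every $f\in\mathcal F$, Algorithm 1 returns a point $a\in X$ with*

$$\|f(a)\|\le\ell\rho+3\delta$$

*after at most*

$$1+2kd(d+1)\ln\Big(2+\frac{24\ell D}{\delta}\Big)$$

*evaluations.*

*Proof.* The set $\mathcal G$ is always convex and contains $f$, so Proposition 2.6 applies in every iteration. If the first $t$ evaluations do not stop the algorithm, then (3) and (4) give

$$1\le\Phi(\mathcal G)\le e^{-t/(2(d+1))}(2|\mathcal N|)^k.$$

Hence $t\le2k(d+1)\ln(2|\mathcal N|)$, and (2) yields the stated count. At termination, $\|f(a)\|\le\|w\|+\delta/4\le\ell\rho+3\delta$. $\square$

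Under an error bound we also control the distance to the zero.

**Corollary 4.2.** *Let $\mathcal F$ be a convex family with constant $\ell$ that satisfies (1), and let $\varepsilon>0$. For every $f\in\mathcal F$, a point within distance $\varepsilon$ of $z_f$ can be found with at most*

$$1+2d(d+1)\ln\Big(2+\frac{120\,\ell^2D}{\sigma^2\varepsilon}\Big)$$

*evaluations. This applies in particular to the families of strongly duplomonotone mappings in Example 2.2.*

*Proof.* Apply Theorem 4.1 with $k=1$, $\delta=\varepsilon\sigma^2/(5\ell)$ and $\rho=2\delta/\sigma$. The output satisfies $\|f(a)\|\le5\ell\delta/\sigma=\sigma\varepsilon$, and (1) completes the proof. $\square$

The next consequence extends the polynomial evaluation bounds of [4, 10] from the $\ell_p$ norms to all norms.

**Corollary 4.3.** *Let any norm on $E$ be given, and let $0<\varepsilon\le D$. For every $T:X\to X$ that is nonexpansive in this norm, a point with $\|a-T(a)\|\le\varepsilon$ can be found with $O(d^2\log(2D/\varepsilon))$ evaluations of $T$.*

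*Proof.* Use Example 2.3 with $\eta=\varepsilon/(2D)$. Corollary 4.2 gives a point $a$ within distance $\varepsilon/4$ of the zero of $g$. Then $\|a-T(a)\|\le\|g(a)\|+\eta D\le\varepsilon$. $\square$

**Remark 4.4.** (i) Algorithm 1 does not use $k$. It terminates on every solvable convex family, and hence on every mass-conserving network. The number of zeros enters only the evaluation bound.

(ii) Hirsch, Papadimitriou and Vavasis [11] proved the following. For each fixed $d\ge2$ there is a constant $L$ such that a deterministic algorithm needs $\Omega(\varepsilon^{-\max\{1,d-2\}})$ evaluations, in the worst case, to find an $\varepsilon$-approximate fixed point of an $L$-Lipschitz self-mapping $T$ of the unit cube. The mappings $x\mapsto x-T(x)$ form a solvable convex family with $k=O(\rho^{-d})$ zeros at resolution $(\rho,\rho)$. Taking $d$ large shows that the factor $k$ in Theorem 4.1 cannot be replaced by $k^{s}$ for any fixed $s<1$. We do not know whether the factor $d^2$ is optimal.

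We return to reaction networks. Given $\varepsilon\in(0,1]$, put $\eta:=\varepsilon/K$, define $\gamma$ and $\Gamma$ by (10), and set

$$\delta:=\frac{\varepsilon}{8K^2\Gamma},\qquad\Lambda:=m\ln\frac K\varepsilon+\ln\frac1\mu.\tag{11}$$

These choices give

$$\delta\le\gamma,\qquad\ln(K/\delta)=O(d\Lambda),\qquad\|\eta Nu(c)\|\le\varepsilon/2\ \text{ for }c\in X.\tag{12}$$

**Theorem 4.5.** *Let the network be weakly reversible, mass conserving and concordant, with $X\subset[0,1]^m$, and let $\varepsilon\in(0,1]$. For every kinetics, a point $c\in X$ with $\|f(c)\|\le\varepsilon$ can be found with*

$$O\Big(d^3\Big(m\log\frac{2mn\beta}{\varepsilon}+\log\frac1\mu\Big)\Big)$$

*evaluations of $f$, all at points of $X$. Apart from these values, the algorithm uses only the network, $c^0$ and $\varepsilon$.*

*Proof.* Each evaluation of $f$ gives one of $g:=f+\eta Nu\in\mathcal F_\eta$. By Proposition 3.7(iii), Theorem 4.1 applies with $k=1$, $\ell=K$, $D=1$ and $\rho=2\Gamma\delta$. It produces $c\in X$ with

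$$\|g(c)\|\le(2K\Gamma+3)\delta\le\varepsilon/2.$$

By (12), $\|f(c)\|\le\varepsilon$, and the number of evaluations is $O(d^2\ln(K/\delta))=O(d^3\Lambda)$. $\square$

Step 1 of Algorithm 1 involves exponentially many lists. When each reaction has few reactants there is a much more explicit method, a multidimensional bisection guided by an interpolation model. Its analysis resembles the intersecting-certificates argument for decision trees [3].

---

**Algorithm 2: Bisection of an interpolation grid**

Fix $\varepsilon\in(0,1]$, and take $\eta$ and $\delta$ as above. Set $J_i:=\{0,1\}$ for $i=1,\dots,m$.

**loop**

1. Let $\tilde f$ be the piecewise multilinear interpolant of $f$ on $J_1\times\dots\times J_m$.
2. Find any $x\in X$ with $\|\tilde f(x)+\eta Nu(x)\|\le\delta$.
3. If $\|f(x)\|\le\varepsilon$, **return** $x$.
4. For each $i$, if $x_i$ lies strictly between consecutive points of $J_i$ that are more than $\delta$ apart, add their midpoint to $J_i$.

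**end**

---

**Theorem 4.6.** *Under the assumptions of Theorem 4.5, suppose that $f$ can be evaluated exactly on $[0,1]^m$. Then Algorithm 2 stops after at most*

$$p:=1+m\lceil\log_2(1/\delta)\rceil=O(md\Lambda)$$

*iterations. If every reaction has at most $q$ distinct reactants, it needs at most $n(p+1)^q+p$ evaluations of $f$.*

*Proof.* We have $\tilde f=N\tilde v$, where $\tilde v$ interpolates $v$. The slopes of $\tilde v$ are averages of difference quotients of $v$, and every $J_i$ contains $0$. Hence $\tilde v$ is a kinetics, and Step 2 has a solution by Lemma 2.4.

Fix, for the whole run, a zero $z\in X$ of $f+\eta Nu$. By Proposition 3.7(i), both $z$ and the point $x$ of Step 2 have coordinates at least $\gamma$.

Call an iteration *productive* if, for some $i$, the numbers $x_i$ and $z_i$ lie in the same open grid interval, and this interval has length greater than $\delta$. Step 4 then halves the interval containing $z_i$. For each $i$ this can happen at most $\lceil\log_2(1/\delta)\rceil$ times. It therefore suffices to show that an iteration that is not productive stops the algorithm.

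In such an iteration, for each $i$, either some point of $J_i$ lies in the closed interval between $x_i$ and $z_i$, or both numbers lie in one grid interval of length at most $\delta$. Thus there are a point $y$, with each $y_i$ between $x_i$ and $z_i$, and a grid point $a$ with $\|y-a\|\le\delta$. The mappings $f$ and $\tilde f$ are $(K/2)$-Lipschitz and agree at $a$, so

$$\|\tilde f(y)-f(y)\|\le K\delta.$$

Write $x-y=\Theta(x-z)$, where $\Theta$ is diagonal with entries in $[0,1]$. By (7),

$$\tilde v(x)-\tilde v(y)=W'(x-y),\qquad v(y)-v(z)=W''(y-z).$$

The entries of $W:=W'\Theta+W''(I-\Theta)$ again satisfy the conditions in (7), and

$$\tilde f(x)-f(z)=NW(x-z)+\tilde f(y)-f(y).$$

By the choice of $x$ and $z$, it follows that

$$\big\|N\big(W(x-z)+\eta(u(x)-u(z))\big)\big\|\le\delta+K\delta\le2K\delta.$$

Proposition 3.7(ii) gives $\|x-z\|\le2K\Gamma\delta$. Since $\|f(z)\|\le\varepsilon/2$ by (12), we obtain

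$$\|f(x)\|\le\varepsilon/2+K^2\Gamma\delta\le\varepsilon,$$

and the algorithm stops.

It remains to count evaluations. Let $\mathcal U:=\{I_1,\dots,I_n\}$. For $U\in\mathcal U$, put $f_U:=\sum_{r:I_r=U}N_rv_r$, and let $a_U$ be the grid point $a$ with its coordinates outside $U$ replaced by zero. A rate vanishes when a reactant is absent, so

$$f(a_U)=\sum_{U'\in\mathcal U,\ U'\subset U}f_{U'}(a).$$

By induction on $|U|$, the values $f(a_U)$ determine all the $f_U(a)$, and hence $f(a)=\sum_Uf_U(a)$. The grids are nested, and each $J_i$ has at most $p+1$ points. There are thus at most $n(p+1)^q$ points $a_U$ in the whole run. Step 3 adds at most $p$ evaluations. $\square$

Our last example shows that concordance cannot be omitted from Theorem 4.5, whatever deterministic algorithm is used.

**Example 4.7.** Let $\Sigma:=A+A'+B+B'$, and consider the reversible, mass-conserving network

$$A\rightleftharpoons A',\qquad B\rightleftharpoons B',\qquad\Sigma+A\rightleftharpoons\Sigma+A',\qquad\Sigma+B\rightleftharpoons\Sigma+B'.$$

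Write $c=(a,a',b,b')$ and $x=(a,b)$, and let $X$ be given by $a+a'=b+b'=1$.

Let $T$ be an $L$-Lipschitz self-mapping of $Q:=[1/3,2/3]^2$, and let $\pi$ be the Euclidean projection onto $Q$. Put

$$\phi(x):=\pi(x)-T(\pi(x)),\qquad\omega(c):=\min\{1/3,a,a',b,b'\}.$$

Give each unimolecular reaction the rate $\max\{0,s-2/3\}$, where $s$ is the concentration of its reactant. For $j=1,2$, give the $j$th of the last two pairs the forward and reverse rates

$$\omega(c)\big(C(1+a+b)+\phi_j(x)\big)\qquad\text{and}\qquad\omega(c)\,C(1+a+b).$$

For $C$ large in terms of $L$, these rates are nonnegative and nondecreasing. After division by a constant depending only on $L$, they form a kinetics.

Up to this constant, the $A$ and $B$ components of $f$ on $X$ are

$$(x-\pi(x))+\omega(c)\phi(x).$$

The two summands have a nonnegative inner product, because $T(\pi(x))\in Q$. If $\|f(c)\|\le\varepsilon$, both are therefore $O(\varepsilon)$. For small $\varepsilon$ this forces $\omega(c)\ge1/4$, so $\pi(x)$ is an $O(\varepsilon)$-approximate fixed point of $T$. Each value of $f$ is determined by one value of $T$. By the result quoted in Remark 4.4(ii), this network requires $\Omega(1/\varepsilon)$ evaluations in the worst case.

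**Remark 4.8.** (i) Theorems 4.5 and 4.6 require neither differentiability nor a positive lower bound on the rates or their slopes. If the slopes are bounded by $L\ge1$ instead of $1$, one replaces $\varepsilon$ by $\varepsilon/L$. The dependence on $L$ is thus logarithmic.

(ii) A lower bound on the slopes turns the residual into a distance. Let $z\in X$ be a steady state, and suppose that the slopes of each $v_r$ in its reactants are at least $\theta>0$ on $\{c\in[0,1]^m:c\ge z/2\}$. For $c\in X$, apply (7) to the two halves of the segment from $z$ to $c$. This gives $f(c)=NV(c-z)$ with $\theta/2\le V_{ri}\le1$ for $i\in I_r$. By Lemma 3.5,

$$\|c-z\|\le(2K^3/\theta)^d\|f(c)\|.$$

Accuracy $\varepsilon$ in the concentrations then also takes polynomially many evaluations, with an additional linear dependence on $\log(1/\theta)$.

(iii) The results concern rate laws of unknown form, since mass-action rate functions could simply be identified by linear interpolation in the rate constants. For fixed $q$, Theorem 4.6 reduces the problem to polynomially many explicit model problems of polynomial size. We have not bounded the time needed to solve these, nor the time needed for Step 1 of Algorithm 1. We also do not claim that every network that is not concordant requires many evaluations.
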